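\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\tr{\operatorname{tr}}
\def\Kh{\widehat{K}}
\def\Kt{\widetilde{K}}
\def\Yh{\widehat{Y}}
\def\Er{\mathcal{E}}
\def\Q{\mathcal{Q}}
\def\KK{\mathcal{K}}

\title{The Optimal Rate of Low Rank Kernel Approximation\\ for Every Eigenvalue Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nystr\"om method evaluates $Nm$ entries of an $N\times N$ kernel matrix. We determine how close any algorithm with this budget can come to the best rank $r$ approximation in Frobenius norm. For bounded kernels, and $m$ at most $N$ divided by a polylogarithmic factor, the optimal additional error is $\Theta(rN/m^{3/2})$. The best earlier bound was $\widetilde O(\sqrt r\,N/m)$. More generally, for every prescribed decay of the eigenvalues we give a formula for the optimal additional error, with upper and lower bounds that agree up to a polylogarithmic change of the budget. For a power law $\lambda_j\le Nj^{-p}$ it equals $rN/m^{p+1/2}$. The upper bounds correct a Nystr\"om approximation with sampled entries of its residual and need no eigengap. The lower bounds hold for all adaptive randomized algorithms.
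\end{abstract}

\section{Introduction}

The Nystr\"om method \citep{WS01} builds a low rank approximation of a kernel matrix $K$ from $m$ of its $N$ columns. No matrix of rank $r$ is closer to $K$ than the truncated eigendecomposition $K_r$, so an approximation $\Kh_r$ is judged by its \emph{additional error} $\|K-\Kh_r\|_F-\|K-K_r\|_F$. For bounded kernels and fixed $r$, \citet{DM05} bounded this error by $O(N/m^{1/4})$. \citet{MYJ12} obtained $O(N/m^{1/2})$ under a large eigengap, and proposed power law spectra as the next case to study. Later algorithms reach $N/m$, up to logarithms, with a comparable number of kernel evaluations.

We find the limit of this sequence of improvements. The optimal exponent of $m$ is $3/2$, it is attained without an eigengap, and a large eigengap does not increase it. We then solve the same problem for every decay profile of the eigenvalues. The upper bounds combine importance sampling of entries with a perturbation inequality that is sensitive to where in the spectrum the noise falls. The lower bounds hide independent bits in the rows of $K$.

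Section~\ref{sec:back} reviews earlier bounds and describes the results. Section~\ref{sec:bounds} gives the algorithm and the theorems, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Background and Motivation}\label{sec:back}

Write $t_k=\|K-K_k\|_F$, and let $\widetilde O$ hide powers of $\ln N$. Bounds for the Nystr\"om method under assumptions on the spectrum or the coherence were given by \citet{JYMLZ13} and \citet{GM16}, among others. The strongest general guarantees that we know for $\widetilde O(Nm)$ kernel evaluations are
\begin{align}
\|K-\Kh_r\|_F-t_r&\le O\Big(\frac{\sqrt r}{m}\sum_{j>m}\lambda_j\Big),\label{eq:old1}\\
\|K-\Kh_r\|_F-t_r&\le O\Big(\frac rm\,t_r\Big).\label{eq:old2}
\end{align}
The first follows by truncating the Nystr\"om approximation of \citet{MM17}. The second is the relative error theorem of \citet{BCW20}, which improves on \citet{MW17}. When $K_{ii}\le1$, both give $O(\sqrt r\,N/m)$.

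The rate $1/m$ may look final. The dependence on $r/m$ in (\ref{eq:old2}) is optimal among relative error bounds \citep{MW17}. Also, a method that sees only the diagonal and $m$ columns will usually miss a block of ones of size $N/(10m)$ planted in the identity matrix \citep[cf.][]{BMR26}. But the first fact is proved on matrices with an almost flat spectrum, and the second concerns whole columns. They leave open the following question:

\medskip
{\it Given the decay of the eigenvalues, what is the smallest additional error that any method can guarantee with $Nm$ kernel evaluations?}
\medskip

We first show that $\widetilde O(Nm)$ evaluations give, for every positive semidefinite (PSD) matrix and every $r\le m$,
\begin{equation}\label{eq:new}
\|K-\Kh_r\|_F\le\|K-K_r\|_F+O\Big(\frac rm\,\|K-K_m\|_F\Big).
\end{equation}
The tail on the right begins at $m$ instead of $r$. Up to a constant factor in $m$, this implies both (\ref{eq:old1}) and (\ref{eq:old2}). We then show that over the class $\{K:\lambda_j\le a_j\text{ for all }j\}$, for an arbitrary nonincreasing sequence $a$, the optimal additional error is
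\begin{equation}\label{eq:Phi}
\Phi_a(m)=\max_{k\le r}\frac{k}{\sqrt m}\min\{a_k,\eta_m\},\qquad\text{where}\quad \eta_m^2=\frac1m\sum_{j>m}a_j^2,
\end{equation}
up to constants and a polylogarithmic change of the budget. For bounded kernels we remove the logarithms and obtain $\Theta(rN/m^{3/2})$, with the $O(Nm^2)$ running time of the Nystr\"om method.

Several ingredients are known. Sampling columns by their squared residual norms is due to \citet{FKV04} and \citet{DRVW06}. The rejection sampler that makes this affordable for PSD matrices is from \citet{BEMT26}. Refitting the core matrix of a Nystr\"om approximation was studied by \citet{WZ13} and \citet{WZZ16}, and entrywise sampling by \citet{AM07}. The closest work is \citet{BCW20}. They already construct a subspace whose spectral error depends on a deep tail of the spectrum, and then fit a core from sampled entries, with a final guarantee in terms of $t_r$. Our additions are an estimate of the core that is accurate enough for (\ref{eq:new}) for all $m\le N$, even when eigenvalues cluster around $\lambda_r$, and the matching lower bounds.

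\section{Optimal Approximation Error Bounds}\label{sec:bounds}

Let $K\in\R^{N\times N}$, $N\ge3$, be PSD with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. An algorithm queries entries of $K$, possibly at random and adaptively, and returns a matrix $X$ of rank at most $r$. Define
\[
\Er(X)=\|K-X\|_F-t_r,\qquad \Q_K(X)=\|K-X\|_F^2-t_r^2,
\]
so that $\Q_K=2t_r\Er+\Er^2$. We define $\Q_Y$ in the same way for any other PSD matrix $Y$. The relative eigengap is $g=1-\lambda_{r+1}/\lambda_r$. If $K_{ii}\le1$, it is at least the normalized eigengap $\Delta=(\lambda_r-\lambda_{r+1})/N$ of \citet{MYJ12}. Throughout, $1\le r\le m\le N$ and $\ell=\ln(3m)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\subsection{Preliminaries}

We use the matrix Bernstein inequality in the form obtained by integrating its tail bound.

\begin{lemma}[{\citealp[Theorem 6.1.1]{Tropp15}}]\label{lem:bern}
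Let $S_1,\dots,S_q$ be independent copies of a random $d\times d$ matrix $S$ with $\|S\|_2\le b$, $\|\E SS^\top\|_2\le v$ and $\|\E S^\top S\|_2\le v$. Then
\[
\Big(\E\Big\|\frac1q\sum_{t=1}^qS_t-\E S\Big\|_2^2\Big)^{1/2}\le C\Big(\sqrt{\frac{v\ln(2d)}q}+\frac{b\ln(2d)}q\Big).
\]
\end{lemma}

The Nystr\"om approximation on an index set $I$ is $\Kt=K_{:,I}K_{I,I}^{+}K_{I,:}$. It satisfies $0\preceq\Kt\preceq K$.

\begin{lemma}\label{lem:known}
Each of the following can be computed from $\widetilde O(Nm)$ queries, with success probability $0.99$.
\begin{itemize}
\item[(a)] \citep{MM17} A Nystr\"om approximation with $\|K-\Kt\|_2\le\frac1m\sum_{j>m}\lambda_j$.
\item[(b)] \citep{MW17,BCW20} A matrix $B$ of rank at most $m$ with $\|K-B\|_F^2\le2t_m^2$.
\end{itemize}
\end{lemma}

\subsection{Correcting the Nystr\"om Approximation}

The algorithm receives a Nystr\"om approximation $\Kt$, a matrix $B$ of rank at most $2m$, and an integer $q\ge m$. For bounded kernels we will simply take $B=\Kt$. Put $R=K-\Kt$, read the diagonal of $K$, and let $\tau=\tr R$. We assume $\tau>0$ and $N\ge3m$, since otherwise $K$ is known or can be read within the budget.

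\paragraph{Step 1: choose a subspace.} Let $w_{ij}=2R_{ii}R_{jj}+2(\Kt-B)_{ij}^2$. Since $R\succeq0$, we have $w_{ij}\ge(K-B)_{ij}^2$. Draw $q$ independent pairs $(i,j)$ with probabilities proportional to $w_{ij}$, and accept each with probability $(K-B)_{ij}^2/w_{ij}$. Read column $j$ of $K$ for the first $m$ accepted pairs, or for all of them if there are fewer. Choose $U\in\R^{N\times3m}$ with orthonormal columns whose range contains these columns and the range of $B$. Denote the rows of $U$ by $u_i^\top$.

\paragraph{Step 2: estimate the core $Y=U^\top KU$ twice.} An ordered orthonormal basis $z_1,\dots,z_{3m}$ of $\R^{3m}$ defines a probability distribution on $[N]$,
\[
\pi_i=\frac{R_{ii}}{2\tau}+\frac{u_i^\top Au_i}{2\tr A},\qquad A=\sum_{k=1}^{3m}\frac{z_kz_k^\top}{k}.
\]
With fresh indices $i_1,j_1,\dots,i_q,j_q$ drawn independently from $\pi$, form
\begin{equation}\label{eq:est}
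U^\top\Kt U+\frac1q\sum_{t=1}^q\frac{R_{i_tj_t}}{\pi_{i_t}\pi_{j_t}}\cdot\frac{u_{i_t}u_{j_t}^\top+u_{j_t}u_{i_t}^\top}{2}.
\end{equation}
Let $\Yh^0$ be the estimate (\ref{eq:est}) for the standard basis. Let $\Yh$ be the estimate for the eigenbasis of $\Yh^0$, ordered by decreasing eigenvalue.

\paragraph{Step 3: truncate.} Return $\Kh_r=UXU^\top$, where $X$ is a PSD matrix of rank at most $r$ nearest to $\Yh$ in Frobenius norm.

\medskip
These steps make $O(Nm+q)$ queries, none of which depends on $r$.

\subsection{Bounding the Approximation Error by the Error in the Core}

We begin by showing that the subspace contains a good approximation.

\begin{prop}\label{prop:sub}
Let $\Pi=UU^\top$ and $X_0=\Pi K_r\Pi$. Then
\[
\E\,\Q_K(X_0)\le Cr\Big(\frac{\|K-B\|_F^2}{m}+\frac{\tau^2}{q}\Big).
\]
\end{prop}
\begin{proof}
Both $K-K_r$ and $X_0$ are PSD, so
\[
\Q_K(X_0)=\|K_r-X_0\|_F^2-2\langle K-K_r,X_0\rangle\le2\|(I-\Pi)K_r\|_F^2.
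\]
The last squared norm is the sum of $\|(I-\Pi)Kv\|^2$ over the $r$ leading eigenvectors $v$. Let $M=K-B$, which we may assume is nonzero. Given the number $s$ of retained pairs, their column indices are independent with law $p_j=\|M_{:,j}\|^2/\|M\|_F^2$. The average of the vectors $M_{:,j}v_j/p_j$ over these indices lies in the range of $U$. Its mean is $Mv$ and its mean squared error is at most $\|M\|_F^2/s$. As $(I-\Pi)K=(I-\Pi)M$, we get
\[
\E\big[\|(I-\Pi)Kv\|^2\mid s\big]\le2\|M\|_F^2/(s+1),
\]
which also holds for $s=0$. The acceptance probability is $\rho=\|M\|_F^2/W$, where
\begin{equation}\label{eq:W}
W=\sum_{i,j}w_{ij}=2\tau^2+2\|M-R\|_F^2\le6\tau^2+4\|M\|_F^2.
\end{equation}
Since $s$ is the minimum of $m$ and a binomial $(q,\rho)$ variable, $\E(s+1)^{-1}\le1/m+1/(q\rho)$. The claim follows from $q\ge m$.
\end{proof}

The next theorem describes the effect of noise in the core. Noise on the whole space enters only to second order. The first order term involves only the eigenvectors whose eigenvalues are at least half of the $(r+1)$st.

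\begin{thm}\label{thm:pert}
Let $Y$ be PSD of order greater than $r$, let $G$ be symmetric, and let $X$ be a PSD matrix of rank at most $r$ nearest to $Y+G$. Put $\lambda=\lambda_{r+1}(Y)$ and $b=\min\{\sqrt r\lambda,\|Y-Y_r\|_F\}$. Let the columns of $V$ be the orthonormal eigenvectors of $Y$ with eigenvalues at least $\lambda/2$. Then
\[
\Q_Y(X)\le288\,r\|G\|_2^2+8\sqrt r\,b\,\|V^\top GV\|_2.
\]
\end{thm}
Appendix A contains the proof.

\subsection{Bounding the Error in the Core by Concentration}

The weights $1/k$ in $A$ make the estimate (\ref{eq:est}) more accurate on subspaces that are close to the first few basis vectors. Define
\[
\sigma^2=\frac{\tau\ell^2}{q}\Big(\|R\|_2+\frac{m\tau\ell^2}{q}\Big).
\]

\begin{prop}\label{prop:core}
Fix $U$ and the basis $z_k$, and let $G$ be the estimate (\ref{eq:est}) minus $Y$. If $V$ has orthonormal columns and $VV^\top\preceq dA$ for some $d\le3m$, then
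\[
\E\|V^\top GV\|_2^2\le Cd\sigma^2.
\]
In particular, $\E\|G\|_2^2\le Cm\sigma^2$.
\end{prop}
\begin{proof}
Put $v_i=V^\top u_i$, so that $\sum_iv_iv_i^\top=I$. Since $\tr A\le2\ell$, we have $\|v_i\|^2\le4d\ell\pi_i$. Also $R_{ii}\le2\tau\pi_i$, so indices with $\pi_i=0$ can be ignored. For independent $i,j\sim\pi$, the matrix $S=R_{ij}v_iv_j^\top/(\pi_i\pi_j)$ has mean $V^\top U^\top RUV$. From $R_{ij}^2\le R_{ii}R_{jj}$ we get $\|S\|_2\le8d\ell\tau$. From $(R^2)_{ii}\le\|R\|_2R_{ii}$ we get
\[
\E SS^\top\preceq4d\ell\sum_i\frac{(R^2)_{ii}}{\pi_i}v_iv_i^\top\preceq8d\ell\tau\|R\|_2\,I,
\]
and likewise for $\E S^\top S$. Symmetrization does not increase the spectral norm, so Lemma~\ref{lem:bern} gives the first claim. For the second, take $V=I$ and $d=3m$.
\end{proof}

The first estimate $\Yh^0$ locates the subspace $V$ of Theorem~\ref{thm:pert} well enough for Proposition~\ref{prop:core} to apply with a small $d$. This gives the basic guarantee of the algorithm, proved in Appendix B.

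\begin{thm}\label{thm:master}
For all inputs $\Kt$, $B$ and $q$,
\begin{equation}\label{eq:master}
\E\,\Q_K(\Kh_r)\le Cr\Big(\frac{\|K-B\|_F^2}{m}+\frac{\tau^2}q+m\sigma^2+\sigma t_r\Big).
\end{equation}
If $g>0$, the terms $m\sigma^2+\sigma t_r$ can be replaced by $m\sigma^2/g$, and $\|K_r-\Kh_r\|_F^2\le\Q_K(\Kh_r)/g$.
\end{thm}

We can now prove (\ref{eq:new}).

\begin{thm}\label{thm:upper}
There is an algorithm that makes $\widetilde O(Nm)$ queries to any PSD matrix $K$ and returns a PSD matrix $\Kh_r$ of rank at most $r$ such that, with probability at least $0.95$,
\[
\|K-\Kh_r\|_F\le t_r+C\frac rm\,t_m,
\]
and, if $g>0$,
\[
\Q_K(\Kh_r)\le\frac{Cr}{gm}\,t_m^2,\qquad\|K_r-\Kh_r\|_F\le\frac Cg\sqrt{\frac rm}\;t_m.
\]
\end{thm}
\begin{proof}
Take $\Kt$ and $B$ from Lemma~\ref{lem:known}, condition on their success, and let $q=\lceil10^5Nm\ell^2\rceil$. By Cauchy--Schwarz and $R\preceq K$,
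\begin{equation}\label{eq:tau}
\|R\|_2\le\frac{\sqrt N\,t_m}{m},\qquad\tau\le m\|R\|_2+\sum_{j>m}\lambda_j\le2\sqrt N\,t_m.
\end{equation}
Hence $\sigma\le Ct_m/m$ and $\tau^2/q\le t_m^2/m$. As $t_m\le t_r$, Theorem~\ref{thm:master} gives $\E\,\Q_K\le Crt_mt_r/m$. If $g>0$, it also gives $\E\,\Q_K\le Crt_m^2/(gm)$. Apply Markov's inequality and $\Q_K=2t_r\Er+\Er^2$.
\end{proof}

\subsection{Matching Lower Bounds}

Fix $a_1\ge\dots\ge a_N\ge0$, and let $\KK(a)$ be the set of PSD matrices with $\lambda_j\le a_j$ for all $j$. Algorithms are allowed to know $a$.

\begin{thm}\label{thm:hard}
There is an absolute constant $C_0\ge1$ with the following property. Let $k\le r$ and $C_0m\ln N\le n\le N$ be positive integers, and let $0<\theta\le\min\{a_k,a_n\sqrt{n/m}\}$. Assume that $k=r$ or $ra_n^2\le k\theta^2/C_0$. For every algorithm making at most $Nm$ queries, there is $K\in\KK(a)$ with
\[
\lambda_k-\lambda_{k+1}\ge a_k/4,\qquad\max_iK_{ii}\le\frac2N\sum_ja_j,
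\]
on which, with probability at least $1/3$, the output satisfies $\Er(X)\ge ck\theta/\sqrt m$. If $k=r$, then on the same event $\|K_r-X\|_F\ge c\sqrt r\,\theta$.
\end{thm}

The proof is in Appendix C. Let $\Er_a^*(T)$ be the infimum of all $e$ for which some algorithm making at most $T$ queries achieves $\Er(X)\le e$ with probability at least $0.9$ on every $K\in\KK(a)$. Theorems~\ref{thm:upper} and~\ref{thm:hard} lead to our main result.

\begin{thm}\label{thm:main}
Let $\Phi_a$ be given by (\ref{eq:Phi}), and put $\bar m=\lceil C_0m\ln N\rceil$. For every sequence $a$ and all $r\le m\le N$,
\[
\Er_a^*\big(CNm\ln^CN\big)\le C\,\Phi_a(m),\qquad\Er_a^*(Nm)\ge c\,\Phi_a(\bar m).
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} We first estimate $t_m=\|K-K_m\|_F$. Run the algorithm of Theorem~\ref{thm:upper} through Step 1, and let $\hat t^{\,2}$ be $W/q$ times the number of accepted pairs. With $M=K-B$, its mean is $\|M\|_F^2\in[t_m^2,2t_m^2]$. By (\ref{eq:W}) and (\ref{eq:tau}), its variance is at most $W\|M\|_F^2/q\le28N\|M\|_F^4/q$. By Chebyshev's inequality, with overall probability at least $0.97$, the number $\hat\eta=\hat t/\sqrt{3m}$ satisfies
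\[
t_m/\sqrt{6m}\le\hat\eta\le t_m/\sqrt m\le\eta_m.
\]
Let $\Psi=\sqrt m\,\Phi_a(m)$ and $r'=\min\{r,\lfloor\Psi/\hat\eta\rfloor\}$, with $r'=r$ if $\hat\eta=0$. Return $\Kh_{r'}$ from an independent run, or zero if $r'=0$. With probability at least $0.95$,
\[
\|K-\Kh_{r'}\|_F\le t_{r'}+Cr't_m/m\le t_{r'}+C\Phi_a(m).
\]
It remains to bound $t_{r'}-t_r$ when $r'<r$. For $r'<k\le r$ we have $\min\{a_k,\eta_m\}\le\Psi/k<\hat\eta\le\eta_m$, and so $\lambda_k\le a_k\le\Psi/k$. Thus $t_{r'}^2-t_r^2\le2\Psi^2/(r'+1)\le2\Psi\hat\eta$. This gives $t_{r'}-t_r\le\Psi\hat\eta/t_m\le\Phi_a(m)$.

\emph{Lower bound.} Assume $\Phi_a(\bar m)>0$, write $\eta=\eta_{\bar m}$, and let $n>\bar m$ maximize $na_n^2$. Then $\bar m\eta^2\le na_n^2\ln N$, so $\eta\le a_n\sqrt{n/m}$. Put $\psi_k=k\min\{a_k,\eta\}$, and let $k^*\le r$ maximize $\psi_k$.

If $\psi_r\ge\psi_{k^*}/\sqrt{C_0}$, apply Theorem~\ref{thm:hard} with $k=r$ and $\theta=\psi_r/r$. Otherwise $a_r<\eta$. We then apply it with $k=k^*$ and $\theta=\psi_k/k$, which is allowed because $ra_n^2\le\psi_r^2/r\le k\theta^2/C_0$. In both cases the error is at least $c\psi_{k^*}/\sqrt m\ge c\Phi_a(\bar m)$.
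\end{proof}

For the class of bounded kernels considered by \citet{MYJ12}, we can determine the rate up to constants.

\begin{thm}\label{thm:bounded}
(a) Suppose $K_{ii}\le1$ for all $i$. Let $B=\Kt$ be the Nystr\"om approximation on $2m$ independent uniform indices, and let $q=\lceil Nm+m^2\ell^6\rceil$. Then the algorithm makes $O(Nm+m^2\ell^6)$ queries, and
\[
\E\|K-\Kh_r\|_F\le\|K-K_r\|_F+C\frac{rN}{m^{3/2}}.
\]
(b) Suppose $N\ge Cm\ell$. For every algorithm making at most $Nm$ queries, there is a PSD matrix $K$ with unit diagonal such that
\[
\E\|K-X\|_F\ge\|K-K_r\|_F+c\frac{rN}{m^{3/2}}.
\]
\end{thm}

The two parts are proved in Appendices D and E, without using Lemma~\ref{lem:known}. When $N\ge m\ell^6$, the algorithm in (a) makes $O(Nm)$ queries. It also runs in $O(Nm^2)$ time, since an entry of $R$ costs $O(m)$ operations and the sum in (\ref{eq:est}) has the form $U^\top SU$ with $S$ sparse. For $\epsilon\le c/\sqrt r$ and large $N$, additional error $\epsilon N$ therefore takes $\Theta(N(r/\epsilon)^{2/3})$ kernel evaluations, compared with $\widetilde O(N\sqrt r/\epsilon)$ from (\ref{eq:old1}) or (\ref{eq:old2}).

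\paragraph{Remark (power laws).} Let $a_j=Nj^{-p}$ with a fixed $p>1/2$. For $m\le N/2$ we have $\eta_m\asymp Nm^{-p}$, so $\Phi_a(m)\asymp rN/m^{p+1/2}$. By Theorem~\ref{thm:main}, this is the optimal rate for $\widetilde O(Nm)$ queries, up to logarithms, when $m\le N/\ln^CN$. In comparison, (\ref{eq:old1}) gives $\sqrt r\,N/m^p$ for $p>1$, and (\ref{eq:old2}) decays only as $1/m$.

\paragraph{Remark (the eigengap).} In Theorem~\ref{thm:hard} take $k=r$ and $n=\bar m\le N$. Let $a_j=N/(4r)$ for $j\le r$, $a_j=N/(4n)$ for $r<j\le n$, and $a_j=0$ otherwise. The hard matrices then have $K_{ii}\le1$ and $\Delta\ge1/(16r)$, while no bounded kernel has $\Delta>1/r$. On them,
\[
\Er(X)\ge\frac{c\,rN}{m^{3/2}\sqrt{\ln N}},\qquad\|K_r-X\|_F\ge\frac{c\sqrt r\,N}{m\sqrt{\ln N}}.
\]
So a large eigengap does not improve the exponent $3/2$. The second quantity is the one that \citet{MYJ12} bound by $O(N/\sqrt m)$ when $\Delta=\Omega(1)$. Since $t_m\le N/\sqrt m$, Theorem~\ref{thm:upper} shows that its optimal rate in that setting is $N/m$, up to logarithms.

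\section{Conclusion}\label{sec:concl}

We determined the additional Frobenius error that can be achieved with the number of kernel evaluations spent by the Nystr\"om method. It is $\Theta(rN/m^{3/2})$ for bounded kernels, and it is given by (\ref{eq:Phi}) for a prescribed eigenvalue decay. Two logarithmic gaps remain. Theorem~\ref{thm:bounded} is tight up to constants only when $N\ge Cm\ln^6(3m)$. Theorem~\ref{thm:main} loses polylogarithmic factors in the budget, so for very rapid decay it determines the cost of a given error more precisely than the error at a given cost.

\appendix
\section*{Appendix A: Proof of Theorem~\ref{thm:pert}}

In this appendix $(\lambda_k,v_k)$ are the eigenpairs of $Y$. Write $\Q=\Q_Y(X)$ and $D=X-Y_r$. Expanding $\|Y+G-X\|_F^2\le\|Y+G-Y_r\|_F^2$ gives
\begin{equation}\label{eq:basic}
\Q\le2\langle G,D\rangle.
\end{equation}
Let $P$ be an orthogonal projection of rank $r$ with $XP=X$, and let $p_k=\|Pv_k\|^2$. Then $\Q=\alpha+\beta$, where
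\[
\alpha=\sum_{k\le r}\lambda_k^2(1-p_k)-\sum_{k>r}\lambda_k^2p_k,\qquad\beta=\|YP-X\|_F^2.
\]
As in the analysis of PCA by \citet{RW20}, we use $\sum_{k\le r}(1-p_k)=\sum_{k>r}p_k\le r$. With $Q=I-VV^\top$, this gives
\[
\alpha\ge\sum_{k>r}(\lambda^2-\lambda_k^2)p_k\ge3\sum_{k:\lambda_k<\lambda/2}\lambda_k^2p_k=3\|QYP\|_F^2.
\]
Since $QY_r=0$, we obtain $\|QD\|_F\le\|QYP\|_F+\sqrt\beta\le2\sqrt\Q$. Next,
\[
\|YP-Y_r\|_F^2=\alpha+2\sum_{k>r}\lambda_k^2p_k\le\alpha+2b^2,
\]
so $\|D\|_F\le\sqrt\beta+\sqrt\alpha+\sqrt2\,b\le\sqrt2(\sqrt\Q+b)$.

Now split $D=VV^\top DVV^\top+QD+VV^\top DQ$. Each term has rank at most $2r$, so (\ref{eq:basic}) implies
\begin{align*}
\Q&\le2\sqrt{2r}\,\big(\|V^\top GV\|_2\|D\|_F+2\|G\|_2\|QD\|_F\big)\\
&\le4\sqrt r\,b\,\|V^\top GV\|_2+12\sqrt{2r}\,\|G\|_2\sqrt\Q.
\end{align*}
The last term is at most $\Q/2+144r\|G\|_2^2$, and the theorem follows. \qed

\section*{Appendix B: Proof of Theorem~\ref{thm:master}}

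Condition on $U$. Let $G=\Yh-Y$ and $\gamma=\|\Yh^0-Y\|_2$. By Proposition~\ref{prop:core}, both $\E\gamma^2$ and $\E\|G\|_2^2$ are at most $Cm\sigma^2$. Every $X'\in\R^{3m\times3m}$ satisfies
\begin{equation}\label{eq:pyth}
\|K-UX'U^\top\|_F^2=\|K\|_F^2-\|Y\|_F^2+\|Y-X'\|_F^2.
\end{equation}
Consequently
\begin{equation}\label{eq:split}
\Q_K(\Kh_r)=\Q_K(UY_rU^\top)+\Q_Y(X)\le\Q_K(X_0)+\Q_Y(X).
\end{equation}

\paragraph{Without an eigengap.} Take $\lambda$, $b$ and $V$ as in Theorem~\ref{thm:pert}. By interlacing, $\|Y-Y_r\|_F\le t_r$. We claim that
\begin{equation}\label{eq:cluster}
\E\big[\sqrt r\,b\,\|V^\top GV\|_2\mid\Yh^0\big]\le Cr\sigma(t_r+\sqrt m\,\gamma).
\end{equation}
If $\lambda=0$ then $b=0$, so assume $\lambda>0$. Let $d_1$ be the number of eigenvalues of $\Yh^0$ above $\lambda/4$. If $\gamma\le\lambda/8$, Weyl's inequality gives $d_1\le r+64t_r^2/\lambda^2$. Otherwise $d_1\le3m\le192m\gamma^2/\lambda^2$.

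Write any $u\in\R^{3m}$ as $u'+u''$, where $u'$ is its projection on the leading eigenvectors $z_1,\dots,z_{d_1}$ of $\Yh^0$. The remaining eigenvalues of $\Yh^0$ are at most $\lambda/4$, while those of $Y$ on $V$ are at least $\lambda/2$. The Davis--Kahan $\sin\Theta$ theorem \citep{SS90} therefore gives $\|V^\top u''\|\le4\gamma\|u''\|/\lambda$. Hence
\[
\|V^\top u\|^2\le2\|u'\|^2+\frac{32\gamma^2}{\lambda^2}\|u\|^2\le\Big(2d_1+\frac{96m\gamma^2}{\lambda^2}\Big)u^\top Au.
\]
So Proposition~\ref{prop:core} applies to the second estimate with
\[
d=\min\Big\{3m,\;C\Big(r+\frac{t_r^2+m\gamma^2}{\lambda^2}\Big)\Big\}.
\]
From $b\le t_r$ and $b\le\sqrt r\lambda$ we get $b\sqrt d\le C\sqrt r(t_r+\sqrt m\gamma)$, which proves (\ref{eq:cluster}). Theorem~\ref{thm:pert} now yields $\E\,\Q_Y(X)\le Cr(m\sigma^2+\sigma t_r)$. Together with (\ref{eq:split}) and Proposition~\ref{prop:sub}, this proves (\ref{eq:master}).

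\paragraph{With an eigengap.} Let $X'$ be any $N\times N$ matrix of rank at most $r$, and let $D=X'-K_r$. If $g<1$, then $K_r$ is also a best rank $r$ approximation of $K_r+(K-K_r)/(1-g)$. This implies $2\langle K-K_r,D\rangle\le(1-g)\|D\|_F^2$, an inequality that is trivial for $g=1$. Therefore
\[
\Q_K(X')=\|D\|_F^2-2\langle K-K_r,D\rangle\ge g\|X'-K_r\|_F^2.
\]
Put $x=\Q_K(\Kh_r)$ and $x_0=\Q_K(X_0)$. Comparing $X$ with $U^\top K_rU$ as in (\ref{eq:basic}), and using (\ref{eq:pyth}),
\[
x\le x_0+2\sqrt{2r}\,\|G\|_2\|\Kh_r-X_0\|_F\le x_0+2\sqrt{2r/g}\,\|G\|_2(\sqrt x+\sqrt{x_0}).
\]
Thus $x\le3x_0+16r\|G\|_2^2/g$. Taking expectations finishes the proof. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:hard}}

We follow Assouad's method \citep[see][]{Tsy09}. The leading eigenvectors will carry $k$ hidden bits in each row, and the tail of the spectrum will mask them. We choose a small constant $c_1\le1/4$ first and a large $C_0$ afterwards.

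\paragraph{The random matrix.} Put
\[
d=n-k\ge n/2,\qquad s=100m,\qquad\mu=\frac\theta9\sqrt{\frac mn},\qquad\epsilon=\frac{2c_1\theta}{a_k}\le\frac12.
\]
Let $F^0$ and $\Xi$ be $N\times k$ matrices of random signs, and let $\Gamma$ be an $N\times d$ standard Gaussian matrix with rows $g_i^\top$, all entries being independent. Define
\[
F=F^0+\epsilon\Xi,\qquad H=\frac{a_k}{2N}FF^\top,\qquad Z=\frac\mu N\Gamma\Gamma^\top,\qquad K=H+Z.
\]
Consider a $p\times p'$ matrix, $p\ge p'$, with i.i.d.\ centered entries of unit variance that are Gaussian or bounded by $2$. Its singular values lie in $\sqrt p\pm C(\sqrt{p'}+u)$ with probability at least $1-2e^{-u^2}$ \citep[Theorem 5.39]{Ver12}. By this fact and a union bound, for large $C_0$ the following hold together with probability at least $0.99$:
\begin{itemize}
\item[(i)] $\frac34NI\preceq F^\top F\preceq\frac32NI$ and $\|\Gamma\|_2^2\le9N$;
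\item[(ii)] $\frac d2I\preceq\Gamma_S\Gamma_S^\top\preceq2dI$ for every set $S$ of at most $s$ rows.
\end{itemize}
On this event the $k$ nonzero eigenvalues of $H$ lie in $[3a_k/8,3a_k/4]$, and
\[
\|Z\|_2\le9\mu\le\min\{a_n,\theta/\sqrt{C_0}\}\le a_k/8.
\]
Since $K$ has rank at most $n$, Weyl's inequalities give $K\in\KK(a)$ and $\lambda_k-\lambda_{k+1}\ge a_k/4$. Also $NK_{ii}\le\frac98ka_k+2\mu d\le2\sum_ja_j$. Under either alternative in the hypothesis,
\begin{equation}\label{eq:Z}
r\|Z\|_2^2\le k\theta^2/C_0,\qquad t_r\le\|Z\|_F\le\theta\sqrt m.
\end{equation}

\paragraph{A bit cannot be learned from $s$ entries of its row.} Fix $i\le N$ and $l\le k$. Condition on the coins of the algorithm and on all variables except $\xi=\Xi_{il}$ and $g_i$. Assume that (ii) holds for all $S$ not containing $i$; this depends only on the conditioned variables. Entries outside row and column $i$ are now known. After subtracting known terms and dividing by $\mu/N$, the entries of row $i$ are
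\[
\xi h_j+\langle g_i,g_j\rangle\quad(j\ne i),\qquad D=\xi h_i+\|g_i\|^2.
\]
Here $h_j=c_1\theta F_{jl}/\mu$ and $h_i=2c_1\theta F^0_{il}/\mu$ are known, and they are bounded in absolute value by $h=18c_1\sqrt{n/m}$.

Reveal $D$ at the start, and stop the algorithm before it queries more than $s$ distinct off-diagonal entries of row $i$, identifying $(i,j)$ with $(j,i)$. If it ends earlier, add queries so that the set $S$ of queried indices has size $s$. Apply Gram--Schmidt to the vectors $g_j$, $j\in S$, in the order of the queries, to obtain $e_1,\dots,e_s$. The same invertible triangular transformation turns the answers into
\[
y_t=\xi\beta_t+\zeta_t,\qquad\zeta_t=\langle g_i,e_t\rangle.
\]
Both $e_t$ and $\beta_t$ are functions of $(D,y_1,\dots,y_{t-1})$, and
\[
\sum_t\beta_t^2=h_S^\top(\Gamma_S\Gamma_S^\top)^{-1}h_S\le2sh^2/d.
\]

Fix $\xi$. By induction on $t$, given $\|g_i\|$ and $\zeta_1,\dots,\zeta_{t-1}$, the component of $g_i$ orthogonal to $e_1,\dots,e_{t-1}$ is uniform on a sphere. So $(\|g_i\|^2,\zeta)$ has the same law as it would for fixed orthonormal vectors $e_t$. That is, $\zeta\sim\mathcal N(0,I_s)$ and $D=\chi+\|\zeta\|^2+\xi h_i$, where $\chi$ is an independent chi-square variable with $d-s$ degrees of freedom.

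The density of $\chi$ is unimodal and bounded by $C/\sqrt d$. A shift by $u$ therefore changes its law by at most $C|u|/\sqrt d$ in total variation. Since $\E|\|\zeta\|^2-s|\le\sqrt{2s}$, replacing $D$ by $\chi+s$ changes the law of $(D,\zeta)$ by at most $C(\sqrt s+h)/\sqrt d$. The same bound holds for $(D,y)$, which is a function of $(D,\zeta)$; we extend the query rule arbitrarily to answers on which it is undefined.

After this replacement, $D$ is independent of $\zeta$ and its law does not depend on $\xi$. By the chain rule, the Kullback--Leibler divergence between the laws of $(D,y)$ for $\xi=1$ and $\xi=-1$ is then $2\E\sum_t\beta_t^2\le4sh^2/d$. By Pinsker's inequality, the total variation distance between the two original laws is at most
\[
C\frac{\sqrt s+h}{\sqrt d}+\sqrt{\frac{2sh^2}{d}}\le C\big(C_0^{-1/2}+c_1\big)\le0.02.
\]
Hence any guess of $\xi$ based on the stopped run and the conditioned variables is wrong with probability at least $0.49$.

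\paragraph{A good approximation reveals the bits.} Let $f_i^\top$ be row $i$ of $F$, and let a subscript $-i$ delete row $i$. From the output $X$ define
\[
\hat f_i=\frac{2N}{a_k}F_{-i}^{+}X_{-i,i},\qquad\widehat\Xi_{il}=\operatorname{sign}(\hat f_{il}-F^0_{il}).
\]
This guess depends on $(\Xi_{il},g_i)$ only through $X$. It can thus be computed from the stopped run unless row $i$ receives more than $s$ off-diagonal queries. That happens for at most $2Nm/s=0.02N$ rows. The expected fraction of wrong guesses is therefore at least $0.49\cdot0.99-0.02>0.45$. So with probability at least $(0.45-0.1)/0.9-0.01>1/3$, conditions (i) and (ii) hold and at least $Nk/10$ guesses are wrong.

On this event $F_{-i}^\top F_{-i}\succeq(\frac34N-\frac94k)I\succeq\frac N2I$, and a wrong guess forces $|\hat f_{il}-f_{il}|\ge\epsilon$. Projecting $(H-X)_{-i,i}$ on the range of $F_{-i}$ gives
\[
\|H-X\|_F^2\ge\frac{a_k^2}{8N}\sum_i\|f_i-\hat f_i\|^2\ge\frac{c_1^2k\theta^2}{20}.
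\]
The matrix $H-X$ has rank at most $2r$. By (\ref{eq:Z}), for large $C_0$,
\[
\Q_K(X)\ge\|H-X\|_F^2+2\langle Z,H-X\rangle\ge\tfrac12\|H-X\|_F^2-4r\|Z\|_2^2\ge ck\theta^2.
\]
Since $t_r\le\theta\sqrt m$ and $k\le m$, it follows that $\Er(X)\ge ck\theta/\sqrt m$. If $k=r$, then $\|K_r-H\|_F\le2\sqrt{2r}\|Z\|_2$, so also $\|K_r-X\|_F\ge c\sqrt r\,\theta$. Finally, by averaging, some fixed $K$ satisfying (i) and (ii) has these errors with probability at least $1/3$ over the coins of the algorithm. \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:bounded}(a)}

Put $L=N/m$ and $\delta=N/m^{3/2}$. Let $R^{(k)}$ be the Nystr\"om residual after $k$ indices, so that $R=R^{(2m)}$. Drawing index $j$ subtracts $R^{(k)}_{:,j}R^{(k)}_{j,:}/R^{(k)}_{jj}$, or nothing if $R^{(k)}_{jj}=0$. We study this recursion in the manner of \citet{CETW25}. Since $R^{(k)}_{jj}\le1$,
\begin{equation}\label{eq:rec}
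\E R^{(k+1)}\preceq\E R^{(k)}-\E\big[(R^{(k)})^2\big]/N.
\end{equation}

\paragraph{Trace and Frobenius norm.} We have $\E[(R^{(k)})^2]\succeq(\E R^{(k)})^2$ and $x-x^2/N\le x/(1+x/N)$ for $x\ge0$. Induction then gives $\|\E R^{(k)}\|_2\le N/(k+1)$. Let $P$ project on the $r$ leading eigenvectors of $K$. Every residual satisfies $0\preceq(I-P)R^{(k)}(I-P)\preceq K-K_r$. Therefore
\begin{equation}\label{eq:trR}
\tau\le N,\qquad\E\tau\le rL+\sqrt N\,t_r,
\end{equation}
and $\|R^{(k)}\|_F^2\le t_r^2+2\tr(P(R^{(k)})^2)$. Summing (\ref{eq:rec}) shows that the average of $\E[(R^{(k)})^2]$ over $m\le k<2m$ is dominated by $L\,\E R^{(m)}$. This matrix has trace at most $mL^2$ and spectral norm at most $L^2$. The residuals decrease in the PSD order, so
\begin{equation}\label{eq:froR}
\frac{\E\|R\|_F^2}{m}\le\frac{\min\{mL^2,\;t_r^2+2rL^2\}}{m}\le\delta t_r+2r\delta^2.
\end{equation}

\paragraph{Spectral norm.} Write $S=R^{(k)}$, and suppose the next index $j$ has $S_{jj}>0$. Then $R^{(k+1)}=S^{1/2}QS^{1/2}$, where $Q$ projects orthogonally to column $j$ of $S^{1/2}$. For an integer $p\ge1$, Jensen's inequality in an eigenbasis of $QSQ$ gives
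\[
\tr(R^{(k+1)})^p=\tr(QSQ)^p\le\tr(QS^p)=\tr S^p-(S^{p+1})_{jj}/S_{jj}.
\]
So one step lowers $\E\tr(R^{(k)})^p$ by at least $\E\tr(R^{(k)})^{p+1}/N$. Summing over $b$ steps and using monotonicity,
\[
\E\tr(R^{(k+b)})^{p+1}\le(N/b)\,\E\tr(R^{(k)})^p.
\]
By iteration, $\E\tr(R^{(pb)})^{p+1}\le N(N/b)^p$. Take $p=\lceil5\ell\rceil$ and $b=\lfloor2m/p\rfloor$. If $b\ge1$, Markov's inequality gives $\Pr(\|R\|_2>eN/b)\le be^{-p}\le m^{-4}$. Hence
\begin{equation}\label{eq:specR}
\Pr(\|R\|_2>CL\ell)\le m^{-4}.
\end{equation}
If $b=0$, this is immediate from $\|R\|_2\le N$.

\paragraph{Combining the bounds.} Our choice of $q$ is at least each of $Nm$, $m^2\ell^6$ and $m^2\sqrt L\,\ell^3$. In particular $m\tau\ell^2/q\le L$ and $\tau^2/q\le\tau/m$. When $\|R\|_2\le CL\ell$, we have
\[
\sigma^2\le C\tau\sqrt L/m^2\le C\delta^2.
\]
In all cases $\sigma^2\le2N^2/m^2$. By (\ref{eq:trR}) and (\ref{eq:specR}), we get $\E\sigma\le C\delta$ and
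\[
\E\Big[\frac{\tau^2}q+m\sigma^2\Big]\le C\frac{\sqrt L}{m}\,\E\tau+2\delta^2\le C(\delta t_r+r\delta^2).
\]
Substituting these bounds and (\ref{eq:froR}) into (\ref{eq:master}) gives $\E\,\Q_K(\Kh_r)\le C(r\delta t_r+r^2\delta^2)$. Thus $\E\|K-\Kh_r\|_F^2\le(t_r+Cr\delta)^2$, and Jensen's inequality completes the proof. \qed

\section*{Appendix E: Proof of Theorem~\ref{thm:bounded}(b)}

It suffices to treat a deterministic algorithm on a random input.

\paragraph{The random matrix.} Let $h=\lceil10^4m/r\rceil$ and $w=N/(rh)\asymp N/m$. Divide the coordinates of $\R^{2rh}$ into $r$ groups, each consisting of $h$ left and $h$ right coordinates. Independently for each $i$, choose uniformly a group, a left coordinate $u$ and a right coordinate $v$ in that group, and a sign $\xi_i$. Set $x_i=\xi_i(e_u+e_v)/\sqrt2$ and $K_{ij}=\langle x_i,x_j\rangle$. Then $K_{ii}=1$.

Let $\Pi$ project on the span of the $r$ group indicator vectors, so that $\|\Pi x_i\|^2=1/h$. The matrix $N\,\E x_ix_i^\top$ equals $w$ on the range of $\Pi$, and its other eigenvalues are at most $w/2$. Since $N\ge Cm\ell$, Lemma~\ref{lem:bern} and Markov's inequality give, with probability at least $0.9$,
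\begin{equation}\label{eq:good}
\Big\|\sum_ix_ix_i^\top-N\,\E x_1x_1^\top\Big\|_2\le w/20.
\end{equation}
Write $K=K'+K''$, where $K'$ and $K''$ are the Gram matrices of the vectors $\Pi x_i$ and $(I-\Pi)x_i$. Under (\ref{eq:good}),
\[
\lambda_r\ge0.95w,\qquad\|K'\|_2\le\|K\|_2\le1.05w,\qquad\|K''\|_2\le0.55w.
\]

\paragraph{Most rows reveal nothing.} Let $J$ be the set of indices that occur in an off-diagonal query with a nonzero answer. Fix $i$ and condition on all $x_j$ with $j\ne i$. Consider the run in which every off-diagonal query involving $i$ is answered by zero. The first $s=100m$ partners of $i$ in this run do not depend on $x_i$. Each fails to be orthogonal to $x_i$ with probability at most $2/(rh)$. If all are orthogonal, then $i$ can belong to $J$ only if it occurs in more than $s$ queries of the true run. Therefore
\[
\E|J|\le\frac{2sN}{rh}+\frac{2Nm}{s}\le0.04N.
\]
So with probability at least $1/2$, both (\ref{eq:good}) and $|J|\le N/8$ hold.

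\paragraph{Averaging over the unseen signs.} Changing signs $\xi_i$ with $i\notin J$ changes no answer. It therefore preserves $J$ and the output $X$, as well as (\ref{eq:good}) and the spectrum of $K$. For fixed coordinates $u,v$ of all points, the sign vectors thus split into subcubes on which these objects are constant. Fix a subcube on which (\ref{eq:good}) and $|J|\le N/8$ hold. The average of $K$ over it is
\[
\bar K=K_{JJ}\oplus I\preceq(K'_{JJ}\oplus0)+0.55wI.
\]
The eigenvalues $\nu_k$ of $K'_{JJ}\oplus0$ lie in $[0,1.05w]$ and sum to $|J|/h\le rw/8$. Hence
\[
\|\bar K_r\|_F^2\le\sum_{k\le r}(0.55w+\nu_k)^2\le(0.3025+2.15/8)\,rw^2\le0.6\,rw^2.
\]
The average of $\Q_K(X)$ over the subcube is consequently
\[
\|K_r\|_F^2-2\langle\bar K,X\rangle+\|X\|_F^2\ge\|K_r\|_F^2-\|\bar K_r\|_F^2\ge0.3\,rw^2.
\]
If $\|X\|_F\le3\|K\|_F$, then $\Er(X)\ge\Q_K(X)/(5\|K\|_F)$. Otherwise $\Er(X)\ge\|K\|_F\ge0.9\,rw^2/\|K\|_F$. Finally, $\|K\|_F^2\le\|K\|_2\tr K\le1.05wN$. In both cases the average of $\Er(X)$ over the subcube is at least
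\[
\frac{c\,rw^2}{\sqrt{wN}}\ge\frac{c\,rN}{m^{3/2}}.
\]
Such subcubes have total probability at least $1/2$, and $\Er\ge0$ on all others. \qed

\end{document}
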